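# ON THE EVALUATION OF ARBITRARY STATIONARY I-POLICIES IN NON-DISCOUNTED MARKOVIAN DECISION PROCESSES WITH FINITELY MANY OBSERVATION SIGNALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kurano [14] gave a condition under which a finite Markovian decision process with incomplete state information has an average optimal stationary I-policy, that is, an optimal rule depending only on the posterior distribution of the state. Much weaker conditions are now known (for example [9], [12], [13], [16]).

Howard's policy improvement [11] also requires the evaluation of policies which are not optimal. For this purpose, Section 4 of [14] asserts that every stationary I-policy has a constant average cost and a bounded relative value function. But the value of a fixed policy need not be concave or continuous, and with finitely many signals the transition law of the posterior is purely atomic. Neither the above results nor the ergodic theory of uncontrolled filters [7] applies. We therefore ask whether finitely many signals, none of which excludes any state, can make every Borel policy evaluable.

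In this paper the transition matrices are positive and nonsingular, and the signal probabilities are positive. We first show that the assertion of [14] fails unless all stationary I-policies have the same average cost. We then prove two forms of it which hold for Lebesgue almost every initial information.

* For any numbers of states and actions, one can add to any given measuring system an arbitrarily weak, finite-valued signal after which **every** Borel stationary I-policy has an absolutely continuous limiting distribution and an exponentially integrable relative value function. The average cost may still depend on the initial information.
* For suitable finite measuring systems with a wide enough range of likelihood ratios, no policy has more absolutely continuous ergodic classes than there are actions. With two actions and a nondegeneracy condition, the average cost is constant, mixing is geometric uniformly over all policies, and the improvement theorem of [14] is valid.

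Absolute continuity for uncontrolled filters was studied in [1], [2]. The idea of obtaining regularity from a spectral gap at high frequencies is due to Bourgain [5]; see also [3]. In [3] and [5], the random matrices may be chosen anywhere in the group and are drawn independently. Here the signals supply only commuting diagonal matrices, and the other matrices are prescribed and are selected by a Borel feedback. Our main step, Theorem 2, shows that two observations separated by one transition nevertheless have a smoothing effect. Its proof uses the restricted spectral gap of Boutonnet, Ioana and Salehi Golsefidy [6].

We obtain no bound on the number of signals needed, and we do not prove convergence of repeated policy improvement.

## 2. Definitions and notations

The sets of *states*, *actions* and *signals* are $\{1,\dots,N\}$, $\{1,\dots,K\}$ and $\{1,\dots,L\}$, where $N\ge2$. The *law of motion* is given by the matrices $P_a=(q^s(s'/s,a))$, the *measuring system* by $q^m(m/s)$, and the *cost* by $c(s,a)$. **Throughout, all entries of $q^s$ and $q^m$ are positive and each $P_a$ is nonsingular.**

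The hypothesis of [14, Theorem 2], which we use only for comparison, is

$$\sum_{s'}\max_{s,a,\bar s,\bar a}|q^s(s'/s,a)-\lambda q^s(s'/\bar s,\bar a)|<\lambda,\qquad \lambda=\frac{\min q^s\,\min q^m}{\max q^s\,\max q^m}.\tag{H}$$

Let $\mathcal X$ be the simplex of probability row vectors, $\mathcal X^\circ$ its interior, and $\sigma$ its normalized Lebesgue measure. "A.e." refers to $\sigma$. If action $a$ is taken at the information $x$, the signal $m$ has probability $p(m/x,a)$ and leads to the posterior $T_{am}x$. Each $T_{am}$ is a projective map whose Jacobian on $\mathcal X$ is bounded away from $0$ and $\infty$.

A *stationary I-policy* is a Borel map $\pi:\mathcal X\to\{1,\dots,K\}$. Put $c(x,a)=\sum_sx_sc(s,a)$, $c_\pi(x)=c(x,\pi(x))$ and

$$R_af(x)=\sum_mp(m/x,a)f(T_{am}x),\qquad R_\pi f(x)=R_{\pi(x)}f(x).$$

The expected average cost of the first $t$ stages is $G_t(x,\pi)=t^{-1}\sum_{i<t}R_\pi^ic_\pi(x)$, and $G=\limsup_tG_t$. The weak limit of the time-averaged distributions of the information, if it exists, is denoted by $Q^*(\cdot/x,\pi)$. The *evaluation equation* is

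$$f+\gamma=c_\pi+R_\pi f,\qquad R_\pi\gamma=\gamma.\tag{1}$$

On $\mathcal X^\circ$ we use the coordinates $\ell(x)=(\log(x_s/x_N))_{s<N}$. The signal $m$ translates them by $y(m)=(\log[q^m(m/s)/q^m(m/N)])_{s<N}$. We call $\nu=\sum_mq^m(m/N)\delta_{y(m)}$ the *likelihood law* of $q^m$. By Bayes' formula,

$$R_af(x)=W_\nu f(xP_a),\qquad W_\nu f(z)=z_N\int\Big(\frac f{x_N}\Big)\big(\ell^{-1}(\ell(z)+y)\big)\,\nu(dy).\tag{2}$$

Splitting a signal into equally likely copies does not change $\nu$. The set $Z=\bigcup_a\mathcal XP_a$ is a compact subset of $\mathcal X^\circ$.

Let $k\subset\mathbb R$ be the countable field generated by the entries of the $P_a$, and let $\Lambda=(\log k_{>0})^{N-1}$. A *profile* is a continuous, compactly supported probability density $\varphi$ on $\mathbb R^{N-1}$ with $\int e^{y_s}\varphi(y)dy=1$ for all $s<N$. A sequence of finite measuring systems $q_n$, with likelihood laws $\nu_n$, is *admissible* for $\varphi$ if the $\nu_n$ are supported in one compact set, converge weakly to $\varphi\,dy$, and satisfy

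$$\lim_{\Lambda\ni y\to0}\ \limsup_{n\to\infty}\|\delta_y*\nu_n-\nu_n\|=0\tag{3}$$

in total variation. A subsequence of an admissible sequence is admissible.

**LEMMA 1.** *Every profile $\varphi$ has an admissible sequence for which the supports of the $\nu_n$ eventually lie in any given neighbourhood of the support of $\varphi$.*

PROOF. Let $F_n$ be a Følner sequence in the countable abelian group $\Lambda/(\log2)\mathbb Z^{N-1}$. Let $\Lambda_n\subset\Lambda$ be the preimage of $F_n$, and put $\tau_n=|F_n|^{-1}\sum_{y\in\Lambda_n}\delta_y$. For $y\in\Lambda$, the variation of $\delta_y*\tau_n-\tau_n$ on bounded sets tends to zero. Since $\Lambda$ is dense and each period cell has mass one, $\tau_n$ converges vaguely to a multiple of Lebesgue measure.

Take as signals the finitely many $y\in\Lambda_n$ with $\varphi(y)>0$. With $y_N=0$, let $q_n(y/s)$ be proportional, for each $s$, to $e^{y_s}\varphi(y)$. The ratios of the normalizing constants tend to one, so $\nu_n$ is a translate of $\varphi\tau_n/\tau_n(\varphi)$ by a vector tending to zero. The upper limit in (3) is at most $\|\varphi(\cdot-y)-\varphi\|_1$. Q.E.D.

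If the $P_a$ are rational, one may take for $\Lambda_n$ the vectors with coordinates $\log(2^{e_1}3^{e_2}\cdots p_n^{e_n})$. Here $p_n$ is the $n$-th prime, $e_1\in\mathbb Z$, and $0\le e_i<n$ for $i\ge2$.

## 3. The non-existence of bounded relative values

Let $J_a$ be the supremum of the absolute Jacobian of $\ell(x)\mapsto\ell(xP_a)$.

**THEOREM 1.**

(a) *Suppose that, for every stationary I-policy $\pi$, equation (1) holds a.e. with a constant $\gamma^\pi$ and an essentially bounded $f^\pi$. Then $\gamma^\pi$ does not depend on $\pi$.*

(b) *Suppose that $L\sum_aJ_a<1$ and that two constant policies have different average costs. Then there is a stationary I-policy $\pi$ for which $G_t(x,\pi)$ diverges for a.e. $x$.*

PROOF. (a) Let $\pi^0,\pi^1$ be two policies. For a ball $B_j\subset\mathcal X$, let $Y_j$ be the set of points reachable from $B_j$ in at most $j$ steps, with any actions and signals. Let $Y_{j,t}$ be the set of points from which $Y_j$ is reachable in at most $t$ steps. Choose the balls successively so small that $\sigma(Y_{j,t})<2^{-j}\sigma(B_t)$ for $1\le t<j$.

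Put $\pi=\pi^{t\bmod2}$ on the disjoint sets $Y_t\setminus\bigcup_{j>t}Y_j$, and $\pi=\pi^0$ elsewhere. Then $G_t(\cdot,\pi)=G_t(\cdot,\pi^{t\bmod2})$ on $B_t\setminus\bigcup_{j>t}Y_{j,t}$, which has positive measure. By iterating (1), each of the three policies satisfies $G_t=\gamma+O(1/t)$ in $L^\infty$, with its own $\gamma$. Hence $\gamma^{\pi^0}=\gamma^\pi=\gamma^{\pi^1}$.

(b) Let $\mathcal X_t$ be the set of points reachable from $\mathcal X$ in exactly $t$ steps. These compact sets decrease, and $\mathcal X_1\subset\mathcal X^\circ$. Their volumes in the coordinates $\ell$ are $O((L\sum_aJ_a)^t)$, so their intersection is null. Put $d(x)=\sup\{t:x\in\mathcal X_t\}$. After $t$ steps the information satisfies $d\ge t$.

Let $t_1=1$. Choose $t_{j+1}>jt_j$ so that the points from which $\mathcal X_{t_{j+1}}$ is reachable within $jt_j$ steps have measure less than $2^{-j}$. Let $a_0,a_1$ be the two actions in the hypothesis. Put $\pi(x)=a_{j\bmod2}$ when $t_j\le d(x)<t_{j+1}$, and $\pi(x)=a_0$ elsewhere.

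By the Borel–Cantelli lemma, for a.e. $x$ and all large $j$, the action is $a_{j\bmod2}$ at all times from $t_j$ to $jt_j$. Thus $G_{jt_j}(x,\pi)$ has different limits for even and odd $j$. Q.E.D.

## 4. The smoothing effect of two successive observations

Let $\rho$ be a unitary representation of a group of real matrices on a Hilbert space $\mathcal H$. We do not assume that $\rho$ is continuous. For a subgroup $H$, let $\mathcal H(H)$ be the closed subspace of those $v$ for which $\rho(h)v\to v$ as $h\to I$ in $H$. Let $E_H$ be the orthogonal projection onto it. If $g$ normalizes $H$, then $\rho(g)$ commutes with $E_H$.

The first lemma goes back to de Leeuw and Glicksberg [8].

**LEMMA 2.** *For every neighbourhood $B$ of $I$ in $H$, the vector $E_Hv$ lies in the closed convex hull $K_B$ of $\rho(B)v$.*

PROOF. Let $w$ be the element of least norm in $\bigcap_BK_B$, and let $r_B$ be the least norm in $K_B$. By weak compactness, $r_B\uparrow\|w\|$ as $B$ shrinks. If $B'B'\subset B$ and $h\in B'$, then $w$ and $\rho(h)w$ lie in $K_B$. Hence $\|w-\rho(h)w\|^2\le4(\|w\|^2-r_B^2)$, and so $w\in\mathcal H(H)$. For $u\in\mathcal H(H)$ we have $\langle\rho(h)v,u\rangle\to\langle v,u\rangle$, so $\langle w,u\rangle=\langle v,u\rangle$. Thus $w=E_Hv$. Q.E.D.

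The first step of the next proof is in the spirit of Mautner's lemma and of [4].

**LEMMA 3.** *Let $\rho$ represent $GL_2(k)$, and let $e'$ be an idempotent of rank one over $k$ with $e'_{12}e'_{21}\ne0$. Let $T=\{\mathrm{diag}(t,1)\}$ and $T'=\{I+(t-1)e'\}$, where $t\in k_{>0}$. Then $E_T\mathcal H(T')\subset\mathcal H(SL_2(k))$.*

PROOF. Let $u(r)$ and $u^-(r)$ be the upper and lower unipotent matrices with entry $r\in k$. They form groups $U$ and $U^-$. Since diagonal matrices normalize $U$ and $T$,

$$\mathcal H(T)=\mathcal H_0\oplus(\mathcal H(T)\cap\mathcal H(U)),\qquad\mathcal H_0=\mathcal H(T)\cap\mathcal H(U)^\perp,$$

and $\mathcal H_0$ is invariant under all diagonal matrices.

Let $v,w\in\mathcal H_0$. Conjugation by $\mathrm{diag}(t,1)$ changes $u(r)$ into $u(tr)$. Therefore $\langle\rho(u(r))v,w\rangle$ is continuous at each $r\ne0$. By Lemma 2, it equals $\langle\rho(u(r))E_Uv,w\rangle=0$ there. So the spaces $\rho(u(r))\mathcal H_0$, $r\in k$, are mutually orthogonal.

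Put $h(t)=I+(t-1)e'$, and fix $t_0>1$ in $k$ close to $1$. For $t$ near $t_0$, write $h(t)=u^-(s_t)u(r_t)d_t$ with $d_t$ diagonal. Then $s_t=h(t)_{21}/h(t)_{11}\ne0$, and

$$s_tr_t=e'_{12}e'_{21}(t-1)^2/t$$

is an injective function of $t>1$. With $b_t=\mathrm{diag}(s_t/s_{t_0},1)\in T$, we have

$$b_th(t)=u^-(s_{t_0})\,u(s_tr_t/s_{t_0})\,b_td_t.$$

For $v\in\mathcal H_0$, the vectors $\rho(b_th(t))v$ are thus mutually orthogonal. Since $\rho(b_t)v\to v$ as $t\to t_0$, Bessel's inequality gives

$$\langle\rho(h(t))v,v\rangle=\langle\rho(b_th(t))v,\rho(b_t)v\rangle\to0\qquad(t\to t_0,\ t\ne t_0).$$

By Lemma 2, applied in a small neighbourhood of each $t\ne t_0$, the same holds for $\langle\rho(h(t))E_{T'}v,v\rangle$. This function is continuous, so it vanishes at $t_0$. Letting $t_0\downarrow1$ gives $E_{T'}v=0$.

We have proved that $E_T\mathcal H(T')\subset\mathcal H(U)$. Composing $\rho$ with the inverse transpose gives the same inclusion for $U^-$.

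Finally, fix a small $\varepsilon\ne0$ in $k$. As $h\to I$ in $SL_2(k)$, we can write $h=u(r)u^-(s)u(r')u^-(-\varepsilon)$ with $(r,s,r')\to(0,\varepsilon,0)$. Since $\varepsilon$ is arbitrary, $\mathcal H(U)\cap\mathcal H(U^-)\subset\mathcal H(SL_2(k))$. Q.E.D.

We now specify the representation. Regard $\mathcal X$ as a subset of the projective space $\mathbb P$ of row vectors, and extend $\sigma$ to a smooth positive measure on $\mathbb P$. For $g\in GL_N(\mathbb R)$, put $\rho(g)f(x)=j_g(x)^{1/2}f(xg)$, where $j_g$ is the Jacobian. This is a continuous unitary representation on $L^2(\mathbb P)$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. From now on $\mathcal H$ is the ultrapower of $L^2(\mathbb P)$. It consists of the bounded sequences $v=(v_n)$, modulo null vectors, with inner product $\lim_{\mathcal U}\langle u_n,v_n\rangle$. Bounded sequences of operators act on it termwise, and in particular so does $\rho$. We write $\bar v\in L^2(\mathbb P)$ for the weak limit of $v_n$ along $\mathcal U$, and identify functions with constant sequences.

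Let $\mathfrak l\subset\mathfrak{sl}_N(\mathbb R)$ be a subalgebra, and $H_{\mathfrak l}$ its connected Lie subgroup, with the Lie topology. Define the closed subspace

$$\mathcal S(\mathfrak l)=\Big\{v:\ \inf_B\lim_{\mathcal U}\sup_{h\in B}\|\rho(h)v_n-v_n\|=0\Big\},$$

where $B$ runs over the neighbourhoods of $I$ in $H_{\mathfrak l}$. Let $S_{\mathfrak l}$ be the projection onto it.

If $\mu$ is a finite absolutely continuous measure on $H_{\mathfrak l}$, the operator $\rho(\mu)=\int\rho(h)\mu(dh)$, acting termwise, has range in $\mathcal S(\mathfrak l)$. Hence, if $\mu_j$ are symmetric absolutely continuous probabilities with supports shrinking to $I$, the self-adjoint operators $\rho(\mu_j)$ converge strongly to $S_{\mathfrak l}$.

Let $\mathcal K(\mathfrak l)$ consist of the vectors of $\mathcal S(\mathfrak l)$ which are orthogonal to $\mathcal S(\mathfrak m)$ for every $\mathfrak m\supsetneq\mathfrak l$. Then $\rho(g)\mathcal K(\mathfrak l)=\mathcal K(g\mathfrak lg^{-1})$.

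**LEMMA 4.** *$\mathcal H$ is the orthogonal sum of the spaces $\mathcal K(\mathfrak l)$.*

PROOF. Descending induction on dimension shows that $\mathcal S(\mathfrak l)$ is spanned by the $\mathcal K(\mathfrak m)$ with $\mathfrak m\supset\mathfrak l$. Also $\mathcal S(0)=\mathcal H$. For orthogonality it suffices to prove $S_{\mathfrak m}S_{\mathfrak l}=S_{\mathfrak n}$, where $\mathfrak n$ is generated by $\mathfrak l$ and $\mathfrak m$.

The spaces $\mathrm{Ad}(w)(\mathfrak l+\mathfrak m)$, for words $w$ in $H_{\mathfrak l}$ and $H_{\mathfrak m}$, span $\mathfrak n$. Finitely many words suffice, and these all occur as partial products of one long word. At that word, the product map $(H_{\mathfrak l}\times H_{\mathfrak m})^p\to H_{\mathfrak n}$ has surjective differential. By analyticity it is a submersion almost everywhere, so it preserves absolute continuity.

Taking strong limits of the approximate identities above, we see that $(S_{\mathfrak l}S_{\mathfrak m})^p$ has range in $\mathcal S(\mathfrak n)$. Both projections are the identity on $\mathcal S(\mathfrak n)$. On its orthogonal complement, the positive operator $S_{\mathfrak l}S_{\mathfrak m}S_{\mathfrak l}$ is nilpotent and hence zero. So $S_{\mathfrak m}S_{\mathfrak l}=0$ there. Q.E.D.

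We use the following case of [6, Theorem B].

*Let $B\subset SL_2(\mathbb R)$ be compact and let $B'$ be a neighbourhood of $I$. There are a finite set $\Gamma\subset SL_2(\mathbb Q)\cap B'$ and a finite-dimensional space $\mathcal F\subset L^2(B)$ such that $\mu=(2|\Gamma|)^{-1}\sum_{h\in\Gamma}(\delta_h+\delta_{h^{-1}})$ satisfies $\|\mu*F\|_2\le\frac12\|F\|_2$ for all $F\in L^2(B)\ominus\mathcal F$.*

**LEMMA 5.** *Embed $SL_2(\mathbb R)$ in $SL_N(\mathbb R)$, with Lie algebra $\mathfrak s$. If $v\in\mathcal H(SL_2(\mathbb Q))$ is orthogonal to $\mathcal S(\mathfrak s)$, then $v=0$.*

PROOF. We use Fell's absorption device. Suppose $\|v\|=1$. Take a real continuous function $\xi$ on $SL_2(\mathbb R)$ with compact support $B$ and $\|\xi\|_2=1$. Put $F_n(g)=\xi(g)\rho(g^{-1})v_n$, an element of $L^2(B)\otimes L^2(\mathbb P)$. Then

$$\lim_{\mathcal U}\|\delta_h*F_n-F_n\|\le\|\delta_h*\xi-\xi\|_2+\|\rho(h)v-v\|.$$

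The right side is at most $1/4$ for all rational $h$ in some symmetric neighbourhood $B'$. With $\mu,\mathcal F$ as above, we get $\lim_{\mathcal U}\|\mu*F_n\|\ge3/4$.

On the other hand, the coefficient of $F_n$ along $\eta\in\mathcal F$ is $\rho(\eta\xi\,dg)^*v_n$. This tends to zero along $\mathcal U$, because $v\perp\mathcal S(\mathfrak s)$. Hence $\lim_{\mathcal U}\|\mu*F_n\|\le1/2$, a contradiction. Q.E.D.

Let $\mathcal D$ be the group of diagonal matrices with entries in $k_{>0}$. We call the elements of $\mathcal H(\mathcal D)$ *regular*. Constant sequences are regular, and multiplication by a continuous function preserves regularity.

**THEOREM 2.** *Let $g\in GL_N(k)$ have no zero entry. If $u,v$ are regular and $b$ is continuous on $\mathbb P$, then*

$$\langle u,\ b\,v(\cdot\,g)\rangle=\langle\bar u,\ b\,\bar v(\cdot\,g)\rangle.\tag{4}$$

PROOF. We absorb $b$ and the Jacobian into $u$. It then suffices to prove $u\perp w$, where $w=\rho(g)(v-\bar v)\in\mathcal H(g\mathcal Dg^{-1})$. Let $u_{\mathfrak l},w_{\mathfrak l}$ be the components given by Lemma 4.

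If $\mu$ has a continuous, compactly supported density on $SL_N(\mathbb R)$, then $\rho(\mu)$ has a bounded kernel on $\mathbb P$ and is compact. Since $\bar w=0$, it follows that $w_{\mathfrak{sl}_N}=0$.

Suppose $u_{\mathfrak l}\ne0$. For $d\in\mathcal D$ near $I$, regularity gives $\|u_{d\mathfrak ld^{-1}}\|\ge\|u_{\mathfrak l}\|/2$. Only finitely many subalgebras carry components this large, and $d\mathfrak ld^{-1}\to\mathfrak l$ as $d\to I$. Hence all $d\in\mathcal D$ near $I$ normalize $\mathfrak l$. By density, the Lie algebra $\mathfrak n\subset\mathfrak{gl}_N$ of the normalizer contains all diagonal matrices.

If also $w_{\mathfrak l}\ne0$, then likewise $\mathfrak n$ contains every $ge_{jj}g^{-1}$, where $e_{ij}$ are the matrix units. Given $i\ne i'$, the $(i,i')$ entry $g_{ij}(g^{-1})_{ji'}$ is nonzero for some $j$. Since $\mathfrak n$ is stable under brackets with diagonal matrices, $e_{ii'}\in\mathfrak n$. So $\mathfrak l$ is an ideal other than $\mathfrak{sl}_N$, that is, $\mathfrak l=0$. Therefore $\langle u,w\rangle=\langle u_0,w_0\rangle$. As $\mathcal K(0)$ is invariant, $u_0\in\mathcal H(\mathcal D)$ and $w_0\in\mathcal H(g\mathcal Dg^{-1})$.

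The numbers $\theta_j=g_{1j}(g^{-1})_{j1}$ sum to one. If all were $0$ or $1$, the first column of $g^{-1}$ would have a single nonzero entry, and $g$ would have a zero entry. Choose $j$ with $\theta=\theta_j\notin\{0,1\}$, and put $e=e_{11}$, $e'=ge_{jj}g^{-1}$. Since $\operatorname{tr}ee'=\theta\ne1$,

$$k^N=(\operatorname{im}e+\operatorname{im}e')\oplus(\ker e\cap\ker e').$$

In a suitable basis of the first summand, $e=\mathrm{diag}(1,0)$ and $e'_{12}e'_{21}=\theta(1-\theta)\ne0$.

Let $GL_2(k)$ act on this summand, and trivially on the second. The groups of Lemma 3 satisfy $T\subset\mathcal D$ and $T'\subset g\mathcal Dg^{-1}$. Lemma 3, applied on $\mathcal K(0)$, gives $E_Tw_0\in\mathcal H(SL_2(k))\cap\mathcal K(0)$. This space is zero by Lemma 5. Since $u_0\in\mathcal H(T)$, we obtain $\langle u_0,w_0\rangle=0$. Q.E.D.

Now let $(q_n)$ be admissible for $\varphi$. Choose a continuous $\chi$ with compact support in $\mathcal X^\circ$, such that $0\le\chi\le1$ and $\chi=1$ on $Z$. Define positive operators on $L^2(\mathbb P)$ by

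$$V_nf=\chi W_{\nu_n}f,\qquad Vf=\chi W_{\varphi\,dy}f,\qquad U_af(x)=f(xP_a).$$

Put $U_\pi f(x)=f(xP_{\pi(x)})$ on $\mathcal X$. Functions on $\mathcal X$ are extended by zero. By (2), $R_\pi=U_\pi V_n$ when $q^m=q_n$. Let $\mathbf V$ be the operator $(V_n)$ on $\mathcal H$.

**LEMMA 6.** *The operators $V_n,V_n^*$ are uniformly bounded on $L^2$ and $L^\infty$, and converge strongly on $L^2$ to $V,V^*$. The kernel of $V$ is continuous, and is positive at $(z,x)$ when $\chi(z)\varphi(\ell(x)-\ell(z))>0$. For every $v\in\mathcal H$, the vectors $\mathbf Vv,\mathbf V^*v$ are regular, with weak limits $V\bar v,V^*\bar v$.*

PROOF. In the coordinates $\ell$, the measure $\sigma$ has a continuous positive density. By (2), each of $V_n,V_n^*$ has the form $f\mapsto b\cdot(\nu_n'*(b'f))$. Here $\nu_n'$ is $\nu_n$ or its reflection, and $b,b'$ are fixed continuous functions of compact support.

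This gives the bounds and the kernel. It also gives strong convergence, first for continuous $f$, and hence the weak limits. An element $d\in\mathcal D$ acts as translation by a vector of $\Lambda$, and $j_d\to1$ uniformly as $d\to I$. So regularity follows from (3). Q.E.D.

**LEMMA 7.** *There are $C$ and $\varepsilon_n\to0$ such that, for $q^m=q_n$, every stationary I-policy $\pi$ and every $f\in L^2(\mathcal X)$,*

$$|R_\pi^2f|\le C\|f\|_1+w\quad\text{for some }w\ge0\text{ with }\|w\|_2\le\varepsilon_n\|f\|_2.\tag{5}$$

PROOF. For any sequences of unit vectors $f_n,h_n$, Theorem 2 and Lemma 6 give

$$\lim_{\mathcal U}\langle U_aV_nf_n,V_n^*h_n\rangle=\langle U_aV\bar f,V^*\bar h\rangle=\lim_{\mathcal U}\langle VU_aVf_n,h_n\rangle.$$

The last equality holds because $V$ is compact. The same is true along every subsequence of $(q_n)$. Therefore $\|V_nU_aV_n-VU_aV\|\to0$.

By positivity, $|R_\pi^2f|\le\sum_{a,a'}U_aV_nU_{a'}V_n|f|$, and the right side does not involve $\pi$. Since $\sum_{a,a'}U_aVU_{a'}V$ is bounded from $L^1$ to $L^\infty$, (5) follows. Q.E.D.

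## 5. The evaluation of an arbitrary stationary I-policy

We use a theorem of Lotz and Martínez, in the form given in [10, Theorem 2.1]. *Let $R$ be a positive operator on $L^2$ with spectral radius at most one, and let $B_+$ be the positive part of the unit ball. If $R^jB_+\subset\eta B_++[0,u]$ for some $j\ge1$, $0\le\eta<1$ and $0\le u\in L^2$, then $R$ has essential spectral radius less than one.*

**THEOREM 3.** *Let $(q_n)$ be admissible, and let $C$ be as in Lemma 7. There is $n_0$ such that the following hold for $q^m=q_n$, $n\ge n_0$, and every stationary I-policy $\pi$.*

(a) *$R_\pi$ is power bounded on $L^2(\mathcal X)$, with essential spectral radius less than one.*

(b) *There are $r\le2C$ mutually singular invariant probabilities $\mu_i$ with densities in $L^2$, and functions $h_i=R_\pi h_i\ge0$ with sum one, such that*

$$Q^*(\cdot/x,\pi)=\sum_{i=1}^rh_i(x)\mu_i\qquad\text{for a.e. }x.$$

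(c) *For every cost, $G_t(\cdot,\pi)$ converges a.e. to $\gamma^\pi=\sum_i\mu_i(c_\pi)h_i$. Equation (1) holds a.e. with this $\gamma^\pi$ and a function $f^\pi$ such that $\int e^{\delta|f^\pi|}d\sigma<\infty$ for some $\delta>0$.*

PROOF. Choose $n_0$ so that $\varepsilon_n\le1/2$ for $n\ge n_0$, and write $R=R_\pi$.

(a) The operator $R$ is a contraction of $L^\infty$. By iterating (5), $R^{2t}f$ is the sum of a function bounded by $2C\|f\|_2$ and a function of $L^2$ norm at most $2^{-t}\|f\|_2$. So $R$ is power bounded, and the quoted theorem applies by (5).

It follows that

$$R^tf=\sum_\zeta\zeta^t\Pi_\zeta f+R^tf^0,\qquad f^0=f-\sum_\zeta\Pi_\zeta f.\tag{6}$$

Here $\zeta$ runs over finitely many eigenvalues of modulus one, the $\Pi_\zeta$ are projections of finite rank, and $\|R^tf^0\|_2$ decays geometrically. In particular, the Cesàro means of $R^tf$ converge a.e. to $\Pi_1f$.

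(b) If $R^*\psi=\psi$, then $|\psi|\le R^*|\psi|$, and both sides have the same integral. So the real fixed space of $R^*$ is a finite-dimensional vector lattice. It has a basis of probability densities $\psi_1,\dots,\psi_r$ carried by disjoint sets. Put $\mu_i=\psi_i\sigma$.

Then $\Pi_1f=\sum_i\mu_i(f)h_i$, where $h_i=\Pi_11_{\{\psi_i>0\}}\ge0$ and $\sum_ih_i=1$. Also $\mu_i(h_i)=1$, so $h_i=1$ on $\{\psi_i>0\}$. By (5),

$$\|\psi_i\|_2^2=\langle\psi_i,R^2\psi_i\rangle\le C+\tfrac12\|\psi_i\|_2^2.$$

With the Cauchy–Schwarz inequality, this gives

$$\|\psi_i\|_2^2\le2C,\qquad\sigma(h_i=1)\ge\sigma(\psi_i>0)\ge1/(2C).\tag{7}$$

Hence $r\le2C$. The formula for $Q^*$ follows by applying (6) to a countable dense set of continuous functions.

(c) The convergence follows from (6), and (1) is solved by the real part of

$$f^\pi=\sum_{\zeta\ne1}(1-\zeta)^{-1}\Pi_\zeta c_\pi+\sum_{t\ge0}R^tc_\pi^0.$$

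Each $\Pi_\zeta c_\pi$ is bounded, being the limit of the Cesàro means of $\zeta^{-t}R^tc_\pi$. So the terms $R^tc_\pi^0$ are uniformly bounded, and they decay geometrically in $L^2$. Splitting the series at $t$ and using Chebyshev's inequality gives $\sigma(|f^\pi|>C_1(t+1))\le C_1\theta^t$, for some $C_1$ and $\theta<1$. Q.E.D.

**COROLLARY.** *Let a law of motion and a measuring system $q^m$ satisfy our standing assumptions, and let $\delta>0$. There is a finite measuring system $q'$ with $\max q'/\min q'<1+\delta$ such that the conclusions of Theorem 3 hold for the system $q^m(m/s)q'(m'/s)$. If the original process satisfies (H) and $\delta$ is small, so does the new one.*

PROOF. There are profiles supported arbitrarily near $0$: take a product of narrow one-dimensional densities, each shifted so that $e^y$ has mean one. Let $(q_n)$ be given by Lemma 1, and let $\nu$ be the likelihood law of $q^m$. The product systems have likelihood laws $\nu*\nu_n$, so they are admissible for $\nu*\varphi$.

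Fix a large $n$, and split each signal $m'$ into $\lceil Jq_n(m'/N)\rceil$ equally likely copies. For a narrow profile and large $J$, the resulting $q'$ has the required ratio. Finally, (H) is an open condition on $\min q^m/\max q^m$. Q.E.D.

We call a profile *wide* if there is $x^0\in\mathcal X^\circ$ with $\varphi(\ell(x^0)-\ell(z))>0$ for all $z\in Z$. The kernel of $V$ is then positive on $Z\times O$ for some open neighbourhood $O\subset\mathcal X^\circ$ of $x^0$. Wide profiles exist for every law of motion, since $\ell(Z)$ is bounded. For the rest of this section, $\varphi$ is wide.

The uniformly bounded sequences in $\mathcal H$ form the $L^\infty$ space of the Loeb ultrapower of $(\mathbb P,\sigma)$; see [15]. We call its measurable sets *events*, and ignore null events. Borel subsets of $\mathbb P$ are regarded as events, and $u\mapsto\bar u$ is the conditional expectation given these sets. Write $p_E=\overline{1_E}$, and call $E$ *regular* if $1_E$ is regular.

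A bounded $u$ is regular exactly when $\|u(\cdot\,d)-u\|_2\to0$ as $d\to I$ in $\mathcal D$. So the bounded regular functions form an algebra closed under bounded pointwise limits. In particular, their level sets are regular. By Theorem 2, if $E,F$ are regular and $g\in GL_N(k)$ has no zero entry, then

$$p_{E\cap\{xg\in F\}}(x)=p_E(x)\,p_F(xg).\tag{8}$$

For a sequence of policies $\pi_n$, write $\mathbf U=(U_{\pi_n})$.

**LEMMA 8.** *Let $0\le h\le1$, and suppose that $E=Z\cap\{\mathbf Vh=1\}$ has positive measure. Put $\widehat E=\{\mathbf V^*1_E>0\}$.*

(a) *$\widehat E$ is regular, $h=1$ on $\widehat E$, and $p_{\widehat E}>0$ a.e. on $O$.*

(b) *Suppose also that $h=\mathbf Uu$ on $\mathcal X$ with $u$ bounded and regular, and put $E'=Z\cap\{u=1\}$. Then*

$$\sum_ap_{E'}(xP_a)\ge1\qquad\text{a.e. on }O.\tag{9}$$

*If equality holds a.e. on $O$, then on $\widehat E\cap O$ exactly one of the events $\{xP_a\in E'\}$ occurs.*

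PROOF. By Lemma 6, $\mathbf V^*1_E$ is bounded and regular. Its conditional expectation $V^*p_E$ is positive on $O$. Since $\mathbf V1=1$ on $Z$, we have $\langle\mathbf V^*1_E,1-h\rangle=\langle1_E,1-\mathbf Vh\rangle=0$. This proves (a).

In (b), at least one of the events $\{xP_a\in E'\}$ occurs on $\widehat E$. Taking conditional expectations and using (8) gives $p_{\widehat E}(x)\sum_ap_{E'}(xP_a)\ge p_{\widehat E}(x)$. Equality on $O$ forces exactly one event to occur on $\widehat E\cap O$. Q.E.D.

For a Borel set $B\subset Z$ of positive measure, $\mathbf V^*1_B=V^*1_B>0$ on $O$. Hence

$$E\cup F\supset B\quad\Longrightarrow\quad\widehat E\cup\widehat F\supset O.\tag{10}$$

**THEOREM 4.** *Let $(q_n)$ be admissible for a wide profile. The following hold for all sufficiently large $n$, simultaneously for all stationary I-policies $\pi$.*

(a) *In Theorem 3, $r\le K$.*

(b) *Suppose that $K=2$ and that $P_1^{-1}P_2$ has no zero entry. Then $r=1$, so $Q^*(\cdot/x,\pi)$ equals one probability $\mu_\pi$ for a.e. $x$, and $\gamma^\pi$ is constant. Moreover,*

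$$\|R_\pi^tf-\mu_\pi(f)\|_2\le C_0\theta^t\|f\|_2,\tag{11}$$

*where $C_0$ and $\theta<1$ depend neither on $\pi$ nor on $n$.*

PROOF. (a) Otherwise, after passing to a subsequence, there are policies $\pi_n$ with $r\ge K+1$. Their functions $h_1,\dots,h_{K+1}$ define elements of the ultrapower with $h_i=\mathbf U\mathbf Vh_i$ and $\sum_ih_i\le1$. The events $E_i=Z\cap\{\mathbf Vh_i=1\}$ are disjoint, and they have positive measure by (7). Lemma 8, with $E=E'=E_i$, gives on $O$

$$K+1\le\sum_a\sum_ip_{E_i}(xP_a)\le K,$$

a contradiction.

(b) We first prove the following claim.

*For each $\delta>0$ there is $\eta\in(0,1)$ such that, for all large $n$, all $\pi$ and all $0\le f\le1$, the function $u=V_nR_\pi^2f$ satisfies*

$$\min\{\sigma(Z\cap\{u\ge1-\eta\}),\ \sigma(Z\cap\{u\le\eta\})\}<\delta.\tag{12}$$

Suppose not. Along a subsequence, take counterexamples $\pi_n,f_n$ with $\eta_n\to0$. In the ultrapower, put

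$$h_2=(f_n),\qquad u_t=\mathbf Vh_t\quad(t=0,1,2),\qquad h_{t-1}=\mathbf Uu_t\quad(t=1,2).$$

Let $E_t=Z\cap\{u_t=1\}$ and $F_t=Z\cap\{u_t=0\}$. Then $E_0$ and $F_0$ have measure at least $\delta$.

Apply (9) to $h_0$ and $1-h_0$. Since $K=2$ and $E_1,F_1$ are disjoint, both inequalities are equalities. In particular, $E_1,F_1$ have positive measure, and we may repeat the argument with $h_1$ and $1-h_1$. Thus, for $t=1,2$,

$$\sum_ap_{E_t}(xP_a)=\sum_ap_{F_t}(xP_a)=1\ \text{ on }O,\qquad E_t\cup F_t\supset OP_1\cup OP_2.\tag{13}$$

On $\widehat E_1\cap O$, exactly one of $xP_1,xP_2$ lies in $E_2$. On $\widehat F_1\cap O$, exactly one lies in $F_2$, and so again exactly one lies in $E_2$. By (10) and (13), these two events cover $O$.

Now (8), with $g=P_1^{-1}P_2$, gives $p_{E_2}(xP_1)p_{E_2}(xP_2)=0$ on $O$. By (13), one factor equals $1$. Hence $E_2$ contains a Borel set of positive measure. By (10) and Lemma 8(a), $h_2=1$ on $O$. But $h_2=0$ on $\widehat F_2\cap O$, which has positive measure. This proves the claim.

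Write $R=R_\pi$. Choose $C'$, independent of $n$ and $\pi$, which bounds both the $L^1$ norm of $U_\pi$ and the $L^2$ norm of $R^3$. Apply the claim with $\delta=1/(2CC')$.

Let $0\le f\le1$, and suppose that $B=Z\cap\{u\ge1-\eta\}$ has measure less than $\delta$. Then $R^3f=U_\pi u\le1-\eta+\eta U_\pi1_B$. By (5),

$$0\le R^5f\le1-\eta/2+w,\qquad\|w\|_2\le\varepsilon_n.$$

In the other case of (12), the same holds for $1-f$. So $R^5f$ is always within $\varepsilon_n$, in $L^2$, of a function of oscillation at most $1-\eta/2$.

Let $M=1+8CC'$, and define for real $f$ the seminorm

$$[f]=\inf\{\operatorname{osc}f'+M\|f''\|_2:\ f=f'+f''\}.$$

The preceding paragraph and (5) give, respectively,

$$[R^5f']\le(1-\eta/2+M\varepsilon_n)\operatorname{osc}f',\qquad[R^5f'']\le(1/4+C'\varepsilon_n)M\|f''\|_2.$$

Therefore $[R^5f]\le(1-\eta/4)[f]$ for large $n$.

Since $\inf_{b\in\mathbb R}\|f-b\|_2\le[f]\le M\|f\|_2$, the distance of $R^tf$ from the constants decays geometrically, uniformly in $\pi$ and $n$. Finally, (7) gives $|\mu_i(f)-b|\le\sqrt{2C}\,\|R^tf-b\|_2$ for every $i$ and every constant $b$. This proves both $r=1$ and (11). Q.E.D.

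We do not know whether, for $K\ge3$ and matrices in general position, the bound in (a) can be replaced by $1$.

**REMARK.** The example of [14] has $N=K=L=2$ and

$$P_1=\begin{pmatrix}5/9&4/9\\4/9&5/9\end{pmatrix},\qquad P_2=\begin{pmatrix}7/15&8/15\\8/15&7/15\end{pmatrix}.$$

As shown there, (H) holds when $\min q^m/\max q^m>50/68$.

Here $J_1=1/9$ and $J_2=1/15$. Suppose $c(1,1)+c(2,1)\ne c(1,2)+c(2,2)$. By Theorem 1(b), every positive measuring system with at most five signals, including that of [14], admits a stationary I-policy whose expected average costs diverge for a.e. $x$.

On the other hand, the entries of $P_1^{-1}P_2$ are $1/5$ and $4/5$, and $\ell(Z)=[-\log\frac54,\log\frac54]$. The profile proportional to $e^{-y/2}(\log\frac43-|y|)^+$ is wide. Take $q_n$ from Lemma 1, and split each signal $m$ into $\lceil J(q_n(m/1)+q_n(m/2))\rceil$ copies. For large $n$ and then large $J$, the ratio $\min q^m/\max q^m$ is close to $3/4>50/68$. So the same law of motion has finite measuring systems for which both (H) and the conclusions of Theorem 4(b) hold.

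## 6. Policy improvement

We now assume the hypotheses of Theorem 4(b), with $n$ large. Given $\pi$, choose a finite Borel version of $f^\pi$ and put

$$\mathcal E_\pi(x)=f^\pi(x)+\gamma^\pi-\min_a[c(x,a)+R_af^\pi(x)].$$

By (1), $\mathcal E_\pi\ge0$ a.e. Let $\pi'(x)=\pi(x)$ if $\pi(x)$ attains the minimum, and otherwise let $\pi'(x)$ be the minimizing action. Then $\pi'$ is again a Borel stationary I-policy, so Theorems 3 and 4 allow the step to be repeated indefinitely. The next result is the almost-everywhere form of [14, Theorem 4].

**THEOREM 5.** *Under the hypotheses of Theorem 4(b), for all large $n$ and every stationary I-policy $\pi$:*

(a) *$G(x,\pi)-G(x,\pi')=\mu_{\pi'}(\mathcal E_\pi)\ge0$ for a.e. $x$.*

(b) *This difference is positive if and only if $\mu_\pi(\mathcal E_\pi>0)>0$.*

(c) *If $\mathcal E_\pi=0$ a.e., then $\gamma^\pi\le\gamma^{\tilde\pi}$ for every stationary I-policy $\tilde\pi$.*

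PROOF. We have $\mathcal E_\pi=f^\pi+\gamma^\pi-c_{\pi'}-R_{\pi'}f^\pi$. Both $f^\pi$ and the density of $\mu_{\pi'}$ lie in $L^2$. Integration with respect to $\mu_{\pi'}$ proves (a).

Up to a null set, $B=\{\mathcal E_\pi>0\}$ is the set where $\pi\ne\pi'$. If either $\mu_\pi$ or $\mu_{\pi'}$ vanishes on $B$, that measure is invariant under both policies, and (11) gives $\mu_\pi=\mu_{\pi'}$. So $\mu_\pi(B)>0$ if and only if $\mu_{\pi'}(B)>0$, which proves (b).

In (c), $f^\pi+\gamma^\pi\le c_{\tilde\pi}+R_{\tilde\pi}f^\pi$ a.e. Integration with respect to $\mu_{\tilde\pi}$ completes the proof. Q.E.D.
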